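# Sharp step sizes beyond 1/L for a double inertial Tseng method with a proximal gradient Mann step

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we study the double inertial method of Mouktonglang, Chaiwino and Suparatulatorn for minimizing $f+g$, where $f$ and $g$ are convex and $\nabla f$ is $L$-Lipschitz continuous. Each iteration consists of a Tseng step of size $\tau$ and a Mann step with parameter $\eta$. We take summable inertial parameters and let the mapping in the Mann step be the proximal gradient operator of the same problem, with step size $\tilde c\le 1/L$. For constant $\tau$ and $\eta$, we prove that the method converges weakly on every solvable problem if and only if $\tau(\tau L-1)<\eta\tilde c$. Tseng's bound $\tau L<1$ is thereby enlarged by a factor of up to the golden ratio. For quadratic $f$, $\tilde c=1/L$ and $\eta<1$, we also determine the exact bound, which is $\tau L<3\eta$ when $\eta\ge 2/3$. The quadratic bound is attained on LASSO problems.

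**Mathematics Subject Classification:** 47H10; 65K05; 90C25

**Keywords:** Tseng's method; Mann iteration; Proximal gradient method; Sharp step size; Signal recovery

## 1 Introduction

Many models in signal processing and statistics add a nonsmooth regularizer to a smooth data term. A standard example is the least absolute shrinkage and selection operator (LASSO) [1]. Splitting methods treat the two terms separately, and the curvature of the smooth term limits their step sizes.

Throughout this article, $\mathcal H$ is a real Hilbert space. We consider the problem
$$\min_{x\in\mathcal H} f(x)+g(x),\tag{1.1}$$
where $f$ is convex with an $L$-Lipschitz continuous gradient and $g$ is proper, lower semicontinuous (l.s.c.) and convex. One step of Tseng's method [2] sends $w$ to $u$, where
$$y=\operatorname{prox}_{\tau g}(w-\tau\nabla f(w)),\qquad u=y+\tau(\nabla f(w)-\nabla f(y)).\tag{1.2}$$
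When a solution exists, the method converges weakly for $\tau<1/L$. This bound is exact: if $\tau\ge1/L$, then (1.2) fixes every point for $f=\|\cdot\|^2/(2\tau)$ and $g=0$. Larger steps have been obtained by omitting the correction for a cocoercive term [3], or by choosing a decomposition with a smaller Lipschitz constant [4].

In 2024, Mouktonglang, Chaiwino and Suparatulatorn [5] combined (1.2) with two inertial steps and a Mann step $u\mapsto(1-\eta)u+\eta Tu$ for a demicontractive mapping $T$. Their step size follows an adaptive rule of the type in [6]. Their proof shows that the Tseng step and the Mann step each eventually do not increase the distance to a solution. In their signal recovery experiment, $T$ is the proximal gradient operator
$$T=\operatorname{prox}_{\tilde cg}(I-\tilde c\nabla f)\tag{1.3}$$
of (1.1) itself, with $\tilde c=1/L$ and $\eta=0.9$. This choice adds no constraint to the problem, so one may ask what the Mann step contributes. *Can it stabilize a Tseng step that is too long to converge on its own, and by exactly how much?*

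The closest work that we know concerns long steps compensated by short ones. Grimmer [7] and Altschuler and Parrilo [8] studied this for gradient descent, and Bok and Altschuler [9] for the proximal gradient method. These results do not cover (1.2). It is also noted in [9] that step sizes designed for unconstrained quadratics can lose their contraction property when a proximity operator is inserted.

We answer the question for $\tilde c\le 1/L$. Define
$$\Gamma(t)=\frac{1+\sqrt{1+4t}}2,\qquad 
\Gamma_q(\eta)=\begin{cases}\Gamma\big(\frac{\eta}{1-\eta}\big)&\text{if }0<\eta\le\frac23,\\[2pt] 3\eta&\text{if }\frac23\le\eta<1.\end{cases}$$
With summable inertial parameters and constant $\tau$ and $\eta$, the exact conditions for weak convergence on all solvable problems are as follows. In each row, $g$ is an arbitrary proper, l.s.c. and convex function.

| Method | Smooth term | Exact condition |
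|---|---|---|
| Tseng step alone [2] | convex, or convex quadratic | $\tau L<1$ |
| With (1.3), $\tilde c\le 1/L$, $0<\eta\le1$ | convex | $\tau L<\Gamma(\eta\tilde cL)$ |
| With (1.3), $\tilde c=1/L$, $0<\eta<1$ | convex quadratic | $\tau L<\Gamma_q(\eta)$ |

In the second row, the convergence theorem also allows variable parameters that stay uniformly inside the region. In the third row, the bound is the same as for $g=0$, so the nonsmooth term does not reduce it. The range $1/L<\tilde c<2/L$ is not treated here.

Our first proof combines interpolation inequalities, as is customary in performance estimation [10, 11], where Huber-type worst cases are also familiar. The second constructs a weighted norm by a scalar version of the Kalman–Yakubovich–Popov argument, in the spirit of [12].

## 2 Preliminaries

This section collects the tools used below. For a bounded positive semidefinite self-adjoint operator $M$, we write $\|x\|_M^2=\langle Mx,x\rangle$. Recall that $y=\operatorname{prox}_{\tau g}(x)$ if and only if $(x-y)/\tau\in\partial g(y)$.

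**Lemma 2.1** [11, 13] *If $f$ is convex and $\nabla f$ is $1$-Lipschitz continuous, then for all $s,t\in\mathcal H$,*
$$f(s)\ge f(t)+\langle\nabla f(t),s-t\rangle+\tfrac12\|\nabla f(s)-\nabla f(t)\|^2 .$$

**Lemma 2.2** [13] *For $0<\tilde c<2/L$, the mapping (1.3) is nonexpansive, $Fix(T)=\arg\min(f+g)$, and $I-T$ is demiclosed at zero.*

**Lemma 2.3** [13, Opial] *Let $\emptyset\ne\Psi\subset\mathcal H$. Suppose that $\lim\|s_n-\tilde s\|$ exists for each $\tilde s\in\Psi$ and that $\Psi$ contains all weak sequential cluster points of $\{s_n\}$. Then $\{s_n\}$ has a weak limit in $\Psi$.*

The next lemma is a variant of a lemma in [14].

**Lemma 2.4** *Let $V_n,d_n,\alpha_n\ge0$ satisfy $\sum\alpha_n<\infty$ and $V_{n+1}\le V_n+\alpha_n(V_n+V_{n-1})-d_n$ for all large $n$. Then $\{V_n\}$ converges and $\sum d_n<\infty$.*

*Proof* For large $n$, we have $\max\{V_{n+1},V_n\}\le(1+2\alpha_n)\max\{V_n,V_{n-1}\}$. Hence $\{V_n\}$ is bounded and $\sum\alpha_n(V_n+V_{n-1})<\infty$. Both assertions follow. □

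**Lemma 2.5** *Let $Q$ be self-adjoint with $0\preceq Q\preceq I$. Let $(M_{il}(h))$ be a symmetric positive semidefinite matrix depending continuously on $h\in[0,1]$. Then $\sum_{i,l}\langle M_{il}(Q)v_i,v_l\rangle\ge0$ for all vectors $v_i\in\mathcal H$.*

*Proof* The square root $N(h)$ of $M(h)$ is continuous. By the functional calculus, the sum equals $\sum_i\|\sum_lN_{il}(Q)v_l\|^2$. □

## 3 Main results

We work under the following conditions.

*Condition 1.* $g:\mathcal H\to(-\infty,+\infty]$ is proper, l.s.c. and convex.

*Condition 2.* $f:\mathcal H\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz continuous with $L>0$.

*Condition 3.* $T$ is given by (1.3) with $0<\tilde c\le1/L$.

*Condition 4.* $\Psi:=\arg\min(f+g)$ is nonempty.

The algorithm below is that of [5], with the choice of the step sizes left free.

---

**Algorithm 1**

*Initialization:* Take $s_0,s_1\in\mathcal H$, $\{\tau_n\}\subset(0,\infty)$, $\{\eta_n\}\subset(0,1]$ and $\{\theta_n\},\{\zeta_n\}\subset[0,\infty)$.

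*Iterative steps:* For $n\ge1$, compute
$$\begin{aligned}
z_n&=s_n+\theta_n(s_n-s_{n-1}),\qquad w_n=z_n+\zeta_n(z_n-s_{n-1}),\\
y_n&=\operatorname{prox}_{\tau_ng}(I-\tau_n\nabla f)w_n,\\
u_n&=y_n+\tau_n(\nabla f(w_n)-\nabla f(y_n)),\\
s_{n+1}&=(1-\eta_n)u_n+\eta_nTu_n .
\end{aligned}$$

---

*Remark 3.1* We have $w_n=s_n+\Lambda_n(s_n-s_{n-1})$, where $\Lambda_n=\theta_n+\zeta_n(1+\theta_n)$.

Dividing $f,g$ by $L$ and multiplying $\tau_n,\tilde c$ by $L$ leaves the iterates unchanged. Given $\tilde s\in\Psi$, we may also translate $\tilde s$ to the origin, move the linear term $\langle\nabla f(\tilde s),\cdot\rangle$ from $f$ to $g$, and subtract constants. In the convergence proofs we can therefore assume
$$L=1,\qquad\tilde s=0,\qquad\nabla f(0)=0,\qquad f\ge f(0)=0,\qquad g\ge g(0)=0.\tag{3.1}$$
In particular, $\langle\xi,y\rangle\ge g(y)\ge0$ whenever $\xi\in\partial g(y)$.

We begin with a general smooth term.

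**Theorem 3.2** *Let Conditions 1–4 hold, and let $\{s_n\}$ be generated by Algorithm 1. Assume that*

(C1) $\liminf\varepsilon_n>0$, *where* $\varepsilon_n=\eta_n\tilde cL-\max\{0,\tau_nL(\tau_nL-1)\}$;

(C2) $\sum\theta_n<\infty$ *and* $\sum\zeta_n<\infty$.

*Then $\sum\|u_n-Tu_n\|^2<\infty$, and $\{s_n\}$ converges weakly to a point of $\Psi$.*

For constant $\tau$ and $\eta$, (C1) says that $\tau L<\Gamma(\eta\tilde cL)$.

*Proof* Fix $\tilde s\in\Psi$ and assume (3.1).

*Claim 1. If $\varepsilon_n>0$, then*
$$\|s_{n+1}\|^2\le\|w_n\|^2-\tfrac14\varepsilon_n^2\|u_n-Tu_n\|^2.\tag{3.2}$$

We drop the index $n$ and write $s=s_{n+1}$, $x=Tu$, $c=\tilde c$ and $\gamma=\eta c$. Then $0<\varepsilon\le\gamma\le c\le1$. Put
$$a=\nabla f(w),\quad b=\nabla f(y),\quad e=\nabla f(u),\quad d=a-b,\quad r=w-y.$$
There are $\xi\in\partial g(y)$ and $\nu\in\partial g(x)$ such that
$$u=y+\tau d=w-\tau(b+\xi),\qquad x=u-c(e+\nu),\qquad s=u-\gamma(e+\nu).$$
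Expanding the squares gives
$$\|w\|^2-\|u\|^2=2\tau\langle b+\xi,y\rangle+\|r\|^2-\tau^2\|d\|^2,\tag{3.3}$$
$$\|u\|^2-\|s\|^2=2\gamma\langle e,u\rangle+2\gamma\langle\nu,x\rangle+2\gamma c\langle\nu,e+\nu\rangle-\gamma^2\|e+\nu\|^2.\tag{3.4}$$
Since $\|u-x\|^2\le2(\|e\|^2+\|\nu\|^2)$, it suffices to prove
$$\|w\|^2-\|s\|^2\ge\tfrac12\varepsilon^2(\|e\|^2+\|\nu\|^2).\tag{3.5}$$

If $\tau\le1$, then (3.3) is nonnegative. Lemma 2.1 gives $\langle e,u\rangle\ge\|e\|^2$, so (3.4) is at least
$$\gamma c\big(2\|e\|^2+2\langle\nu,e+\nu\rangle-\|e+\nu\|^2\big)=\gamma c(\|e\|^2+\|\nu\|^2).$$
This proves (3.5) in that case.

Now let $\tau>1$, so that $\varepsilon=\gamma+\tau-\tau^2$. Here (3.3) can be negative, and the two steps must be estimated together. Lemma 2.1, with one of the points at the origin, gives
$$\langle b,y\rangle\ge\|b\|^2,\qquad 2f(y)\ge\|b\|^2,\qquad 2\langle e,u\rangle\ge2f(u)+\|e\|^2 .$$
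Applied to the pairs $(u,w)$ and $(w,y)$, and then to $(y,u)$, it gives
$$\begin{aligned}
2f(u)-2f(y)&\ge2\tau\langle a,d\rangle-2\langle d,r\rangle+\|e-a\|^2+\|d\|^2,\\
2f(y)-2f(u)&\ge\|e-b\|^2-2\tau\langle e,d\rangle .
\end{aligned}$$
We use these bounds in the identity
$$\gamma f(u)=\gamma f(y)+(f(u)-f(y))+(1-\gamma)(f(y)-f(u)).$$

For the nonsmooth terms, let $\mu=\gamma(c-\gamma)/(\tau+\gamma-c)$. Then $0\le\mu\le1-\gamma<\tau$ and $\gamma(c-\gamma)+\mu c=\mu(\tau+\gamma)$. By (3.1),
$$\tau\langle\xi,y\rangle+\gamma\langle\nu,x\rangle\ge\mu(g(y)-g(x))\ge\mu\langle\nu,y-x\rangle=\mu\langle\nu,c(e+\nu)-\tau d\rangle .$$
Adding (3.3) and (3.4) and inserting these estimates, we obtain
$$\|w\|^2-\|s\|^2\ge\|r-d\|^2+\gamma^2\|\nu\|^2+R_1+R_2,$$
where
$$\begin{aligned}
R_1={}&(2\tau+\gamma)\|b\|^2-\tau^2\|d\|^2+2\tau\langle a,d\rangle+\|e-a\|^2\\
&+(1-\gamma)\big(\|e-b\|^2-2\tau\langle e,d\rangle+\gamma\|e\|^2\big),\\
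R_2={}&2\mu\big((\tau+\gamma)\|\nu\|^2+\langle\nu,(\tau+\gamma)e-\tau d\rangle\big).
\end{aligned}$$

Set $v=d-\tau e$ and $m=e-a+v/2$. Then $a=e-m+v/2$ and $b=(1-\tau)e-m-v/2$, and substitution yields
$$\begin{aligned}R_1={}&\varepsilon(2-\varepsilon)\|e\|^2+2\varepsilon\langle e,(\tau-\tfrac12)v-m\rangle\\&+2(\tau+1)\|m\|^2+\big(1-\gamma+\varepsilon+\tfrac{\tau-1}2\big)\|v\|^2 .\end{aligned}$$
Since $(\tau+\gamma)e-\tau d=\varepsilon e-\tau v$ and $\tau+\gamma\ge\tau^2\ge1$, we also have
$$R_2\ge-\frac{\mu\|\varepsilon e-\tau v\|^2}{2(\tau+\gamma)}\ge-(1-\gamma)\big(\varepsilon^2\|e\|^2+\|v\|^2\big).$$
Completing the squares in $m$ and $v$, we get
$$\begin{aligned}
R_1+R_2&\ge\varepsilon\big(2-(2-\gamma)\varepsilon\big)\|e\|^2+2\varepsilon\langle e,(\tau-\tfrac12)v-m\rangle+4\|m\|^2+\varepsilon\|v\|^2\\
&\ge\varepsilon\big[2-(2-\gamma)\varepsilon-(\tau-\tfrac12)^2-\tfrac\varepsilon4\big]\|e\|^2 .
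\end{aligned}$$
As $(\tau-\frac12)^2=\gamma-\varepsilon+\frac14$, the bracket equals $\frac74-\gamma-(1-\gamma)\varepsilon-\frac\varepsilon4$, which is at least $\frac12$. Hence $\|w\|^2-\|s\|^2\ge\frac\varepsilon2\|e\|^2+\gamma^2\|\nu\|^2$, and (3.5) follows.

*Claim 2. $\lim\|s_n-\tilde s\|$ exists and $\sum\|u_n-Tu_n\|^2<\infty$.*

By Remark 3.1 and the Cauchy–Schwarz inequality,
$$\|w_n\|^2\le\|s_n\|^2+\Lambda_n(3+2\Lambda_n)(\|s_n\|^2+\|s_{n-1}\|^2).$$
By (C2), $\sum\Lambda_n<\infty$. The claim follows from (3.2), (C1) and Lemma 2.4.

*Claim 3. Every weak sequential cluster point of $\{s_n\}$ lies in $\Psi$.*

By Claim 2, $u_n-Tu_n\to0$, and so $s_{n+1}-u_n\to0$. Thus such a point is also a weak sequential cluster point of $\{u_n\}$, and it lies in $\Psi$ by Lemma 2.2.

Lemma 2.3 completes the proof. □

We next consider a quadratic smooth term. For $\eta\in(0,1)$ and $\tau>0$, put
$$\begin{aligned}\phi(h)&=1+\tau(1-\tau h)(\eta^{-1}-h),\\ \rho_\tau(h)&=(1-\eta h)(1-\tau h+\tau^2h^2)=1-\eta h\phi(h).\end{aligned}\tag{3.6}$$
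If $f(x)=hx^2/2$, $g=0$ and $\tilde c=1$, then $s_{n+1}=\rho_\tau(h)w_n$. We need three scalar lemmas.

**Lemma 3.3** *The function $\phi$ is positive on $[0,1]$ if and only if $\tau<\Gamma_q(\eta)$. If $\tau<3\eta$, it is positive on $\mathbb R$.*

*Proof* With $t=\tau/\eta$, we have
$$\phi(h)=\big(\tau h-\tfrac{1+t}2\big)^2+\tfrac14(1+t)(3-t).$$
This proves the second assertion. If $\eta\ge\frac23$ and $\tau\ge3\eta$, then $2/\tau\le1$ and $\phi(2/\tau)=3-t\le0$.

Now let $\eta\le\frac23$. The number $\phi(1)=1-\tau(\tau-1)(1-\eta)/\eta$ is positive exactly when $\tau<\Gamma_q(\eta)$. In that case $\tau<2$ and $\frac{1+t}2\ge\frac12+\frac34\tau\ge\tau$, so $\phi$ decreases on $[0,1]$. □

**Lemma 3.4** *Let $0<\eta\le\frac34$ and $1\le\tau<\Gamma_q(\eta)$. Assume one of the following:*

(i) $\tau(2\eta-1)\le\eta$, $\mu=\tau$ *and* $\bar h=1$;

(ii) $\eta>\frac23$, $\mu=\eta/(2\eta-1)$ *and* $\bar h=1$;

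(iii) $\eta=\frac34$, $\mu=\frac32$ *and* $\bar h=\frac43$.

*For $h\in[0,\bar h]$ and $w,y,x\in\mathbb R$, put*
$$k=1-\tau h,\quad j=1-h,\quad u=(1-k)w+ky,\quad s=(1-\eta)u+\eta x,$$
$$P=(y-kw)y+(x-ju)\big((\eta+\mu)x-\mu y\big).$$
*Then there are $\delta>0$ and a continuous function $K:[0,\bar h]\to(0,\infty)$ such that, for all $h,w,y,x$,*
$$K(h)(w^2-s^2)+P\ge\delta(w-y)^2.\tag{3.7}$$

*Proof* In every case, $\tau<\frac94$, $\eta\bar h\le1$, and $\phi>0$ on $[0,\bar h]$ by Lemma 3.3. Also $1\le\mu\le2$. In case (i), the upper bound follows from $\Gamma_q(\eta)\le2$ if $\eta\le\frac23$, and from $2\tau\le1+\tau/\eta<4$ otherwise. Write $r=w-y$.

*Claim 1. There is $\delta_1>0$, independent of $h$, such that $P\ge\delta_1r^2$ whenever $s=w$.*

Let $\chi=1+k(1-\eta)/\eta$, $\vartheta=\chi-\tau hj$ and $\beta=(\eta+\mu)\chi$. If $s=w$, then $x=y+\chi r$ and
$$P=(\tau hy-kr)y+(hy+\vartheta r)(\eta y+\beta r).$$
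The identities $\eta\vartheta-k=\eta\tau h^2$ and $\tau\vartheta+k=\phi$ give
$$(\tau+\eta)P=h\Big((\tau+\eta)y+\frac{\beta+\eta\tau h}2r\Big)^2+\Big(\beta\phi-\frac h4(\beta-\eta\tau h)^2\Big)r^2 .$$
By compactness, it suffices to show that
$$h(\beta-\eta\tau h)^2<4\beta\phi\qquad\text{on }[0,\bar h].\tag{3.8}$$

In case (i), we have $\beta-\eta\tau h=\phi+\Delta$, where $\Delta=\tau^2hj\ge0$. Moreover,
$$\phi=j\phi(0)+h\phi(1)-\Delta\ge j(1+\tau/\eta-\tau^2h).$$
If $\eta\ge\frac12$, then $1+\tau/\eta\ge2\tau\ge\tau^2$. Hence $\phi\ge\tau^2j^2$ and $\Delta^2\le\tau^2\phi\le4\eta\tau\phi$. If $\eta<\frac12$, then $\tau<\Gamma(1)<\frac53$, so $1+\tau/\eta\ge1+2\tau\ge\frac32\tau^2$. Hence $\phi\ge\Delta/2$ and $\Delta^2\le2\Delta\phi$. In both situations,
$$h(\phi+\Delta)^2\le\phi^2+4\Delta\phi+4\eta\tau h\phi<4\beta\phi .$$

In cases (ii) and (iii), we have $\mu=\eta/(2\eta-1)$ and $\tau<3\eta$. Direct calculation gives
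$$\beta-\eta\tau h=\mu(1+k),\qquad\beta=2\mu\big(1-(1-\eta)\tau h\big),\qquad\phi=(1+k)^2-(3-\tau/\eta)k .$$
If $k>0$, then $\phi\ge1$, $\beta>\mu$ and $h(1+k)^2=(1-k^2)(1+k)/\tau\le2$. Since $\mu\le2$, (3.8) follows.

If $k\le0$, then $\phi\ge(1+k)^2$. It therefore suffices to prove $h\mu^2<4\beta$, that is,
$$h\big(\mu+8(1-\eta)\tau\big)<8 .$$
In case (ii), the left side is at most $2+24\eta(1-\eta)\le\frac{22}3$. In case (iii), it is less than $\frac43(\frac32+\frac92)=8$.

*Claim 2. The form $P$ is positive definite on the plane $s=-w$.*

Let $D=1+(1-\eta)\tau h$ and $G=1+\tau h(1-\eta h)$. On this plane, $Du=ky-\eta\tau hx$ and $Dw=-(1-\eta)ky-\eta x$. Thus $x,y$ are coordinates on it, and $DP=Ay^2-Bxy+Cx^2$ with
$$A=D+(1-\eta)k^2+\mu jk,\qquad B=\mu G+k(\mu j-\eta h),\qquad C=(\eta+\mu)G .$$
We have $1\le G\le2$. Indeed, if $\eta\ge\frac12$, then $G-1\le\tau/(4\eta)\le1$. If $\eta<\frac12$, then $G-1\le\tau(1-\eta)<1$, because $\tau-1\le\tau(\tau-1)<\eta/(1-\eta)$. Hence $C>0$ and $\mu G\le4$. We check that $B^2<4AC$ in three ranges.

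First, let $k\ge0$. Then $0\le jk\le1$, $A\ge1+\mu jk$ and $0\le B\le\mu(G+jk)$. Therefore
$$B^2\le\mu^2(G^2+4Gjk)\le4\mu G(1+\mu jk)<4AC .$$

Second, let $a:=-k>0$ and $h\le1$. Then $0\le j=1-(1+a)/\tau\le\frac49(\frac54-a)$, and so
$$\mu ja\le a(\tfrac54-a)\le\tfrac14(1+a)\le(1-\eta)\tau h .$$
It follows that $A\ge1+(1-\eta)a^2$ and $0\le B\le\mu G+\eta a$. By the Cauchy–Schwarz inequality and $\eta<4(1-\eta)$,
$$B^2\le(\eta+\mu)(\mu G^2+\eta a^2)\le C(4+\eta a^2)<4AC .$$

Third, let $1<h\le\frac43$, which occurs only in case (iii). Then $a=-k\in(0,2)$, $0<B\le\frac32(G+a)$ and $4A\ge5+a+a^2$. Therefore
$$B^2\le\tfrac94G(2+2a+a^2)<\tfrac94G(5+a+a^2)\le4AC .$$

*Claim 3. There are $\delta>0$ and a continuous $K$ satisfying (3.7).*

Regard $P$ as a quadratic form in $(w,s,r)$. By Claims 1 and 2 and compactness, there is $\delta>0$ such that, for every $h$, the form $P-\delta r^2$ is nonnegative on $s=w$ and positive definite on $s=-w$. In particular, its coefficient of $r^2$ is positive. Thus
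$$\min_r\,(P-\delta r^2)=\alpha_1w^2+2\alpha_2ws+\alpha_3s^2,$$
where the $\alpha_i$ are continuous in $h$ and $\alpha_1+\alpha_3\ge2|\alpha_2|$. Take $K=(\alpha_3-\alpha_1)/2$. Adding $K(w^2-s^2)$ to this minimum gives $\frac12(\alpha_1+\alpha_3)(w^2+s^2)+2\alpha_2ws$, which is nonnegative.

*Claim 4. $K$ is positive.*

For $h>0$, take $w=1$, $y=k$ and $x=ju$. Then $P=0$ and $s=\rho_\tau(h)\in[0,1)$. Now (3.7) reads $K(h)(1-s^2)\ge\delta\tau^2h^2$, so $K(h)>0$.

For $h=0$, take $w=y=1$ and $x=1+t$. Then (3.7) gives $\eta(1-2K(0))t+O(t^2)\ge0$ for both signs of $t$. Hence $K(0)=\frac12$. □

For $\eta>\frac34$, we also need an inequality that compares $u_n$ with $u_{n+1}$.

**Lemma 3.5** *Let $k\le1$ and $0\le m\le(2+k)/3$. For $v,w,y\in\mathbb R$ and $u=(1-k)w+ky$,*
$$(kw-y)y+(mv-w)(2w-y)\le\tfrac m2(v^2-u^2).$$

*Proof* Twice the difference between the right and left sides equals
$$m(v-2w+y)^2+\Big[4w^2-2(1+k)wy+2y^2-m\big((2w-y)^2+u^2\big)\Big].$$
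The bracket is nonincreasing in $m$. At $m=(2+k)/3$, it equals
$$\tfrac{1-k}3\Big[(2+k+k^2)w^2+2(1-2k-k^2)wy+(4+3k+k^2)y^2\Big].$$
The form in the last bracket has positive diagonal entries and determinant $7(1+k)^2$, so it is nonnegative. □

**Theorem 3.6** *Let Conditions 1–4 and* (C2) *hold. Suppose that $f$ is quadratic, $\tilde c=1/L$, $\eta_n\equiv\eta\in(0,1)$, and $\tau_n\equiv\tau$ with $\tau L<\Gamma_q(\eta)$. Then the sequence $\{s_n\}$ generated by Algorithm 1 converges weakly to a point of $\Psi$.*

*Proof* Fix $\tilde s\in\Psi$ and assume (3.1). Then $\tilde c=1$ and $f=\frac12\langle Q\cdot,\cdot\rangle$, where $0\preceq Q\preceq I$ and $Q$ does not depend on $\tilde s$. By Theorem 3.2, we may assume that $\tau\ge\Gamma(\eta)>1$. Put $J=I-\eta Q$, $x_n=Tu_n$ and
$$\xi_n=\tau^{-1}\big((I-\tau Q)w_n-y_n\big)\in\partial g(y_n),\qquad\nu_n=(I-Q)u_n-x_n\in\partial g(x_n).$$
Note that $u_n=\tau Qw_n+(I-\tau Q)y_n$ and $\eta\nu_n=Ju_n-s_{n+1}$.

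We will choose a boundedly invertible positive operator $\mathcal K$ and numbers $\delta>0$ and $\sigma\in(0,1]$, all independent of $\tilde s$, such that
$$V_{n+1}\le V_n-\sigma\delta\|w_n-y_n\|^2+E_n .\tag{3.9}$$
Here, with $\kappa=(1-\sigma)(\tau-\eta)\ge0$ and $\psi_n(t)=\langle Ju_n-t,2t-y_{n+1}\rangle$,
$$\begin{aligned}
V_n&=\sigma\|w_n\|_{\mathcal K}^2+\tfrac{1-\sigma}2\|u_n\|_J^2+\kappa g(y_n),\\
E_n&=\sigma\big(\|w_{n+1}\|_{\mathcal K}^2-\|s_{n+1}\|_{\mathcal K}^2\big)+(1-\sigma)\big(\psi_n(s_{n+1})-\psi_n(w_{n+1})\big).
\end{aligned}$$
The term $E_n$ vanishes when there is no inertia.

*Claim 1. Inequality (3.9) can be achieved when $\eta\le\frac34$.*

If $\tau(2\eta-1)\le\eta$, we use Lemma 3.4(i). This covers all $\eta\le\frac23$, since then $\tau<2$. Otherwise we use Lemma 3.4(ii). In both cases $\mu\le\tau$. With $\mathcal K=K(Q)$, Lemma 2.5 turns (3.7) into
$$\begin{aligned}
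\|w_n\|_{\mathcal K}^2-\|s_{n+1}\|_{\mathcal K}^2-\delta\|w_n-y_n\|^2&\ge\tau\langle\xi_n,y_n\rangle+\eta\langle\nu_n,x_n\rangle+\mu\langle\nu_n,x_n-y_n\rangle\\
&\ge(\tau-\mu)g(y_n)+(\eta+\mu)g(x_n)\ge0 .
\end{aligned}$$
This is (3.9) with $\sigma=1$.

*Claim 2. Inequality (3.9) can be achieved when $\eta>\frac34$.*

Now $\frac32=\Gamma(\frac34)<\tau<3\eta$. For $h\in[0,1]$, we apply Lemma 3.4(iii) with the step size $3\tau/(4\eta)\in(1,\frac94)$, at the point $4\eta h/3$, and with $x=(4s-u)/3$. The value $k=1-\tau h$ is unchanged, and
$$-P=(kw-y)y+\big((1-\eta h)u-s\big)(4s-u-2y).$$
With $\mathcal K=K(\frac{4\eta}3Q)$, Lemma 2.5 gives
$$\tau\langle\xi_n,y_n\rangle+\eta\langle\nu_n,4s_{n+1}-u_n-2y_n\rangle\le\|w_n\|_{\mathcal K}^2-\|s_{n+1}\|_{\mathcal K}^2-\delta\|w_n-y_n\|^2.\tag{3.10}$$
Since $\tau<3\eta$, Lemma 3.5 applies with $m=1-\eta h$. By Lemma 2.5 again,
$$\tau\langle\xi_{n+1},y_{n+1}\rangle+\psi_n(w_{n+1})\le\tfrac12\big(\|u_n\|_J^2-\|u_{n+1}\|_J^2\big).\tag{3.11}$$

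Let $\sigma=2(1-\eta)/(2\eta-1)\in(0,1)$. This choice ensures that
$$\sigma(4s_{n+1}-u_n)+2(1-\sigma)s_{n+1}=(2+\sigma)x_n .$$
Add $\sigma$ times (3.10) to $1-\sigma$ times (3.11). Replace $\psi_n(w_{n+1})$ by $\psi_n(s_{n+1})=\eta\langle\nu_n,2s_{n+1}-y_{n+1}\rangle$, the difference being part of $E_n$. The left side becomes
$$\begin{aligned}&\sigma\tau\langle\xi_n,y_n\rangle+(1-\sigma)\tau\langle\xi_{n+1},y_{n+1}\rangle\\&\qquad+\eta\big\langle\nu_n,\;x_n+2\sigma(x_n-y_n)+(1-\sigma)(x_n-y_{n+1})\big\rangle .\end{aligned}$$
By the subgradient inequality and $g(x_n)\ge0$, this is at least $\sigma(\tau-2\eta)g(y_n)+\kappa g(y_{n+1})$. Moreover,
$$\sigma(\tau-2\eta)+\kappa=\tau-\frac{\eta}{2\eta-1}>0,$$
because $\eta/(2\eta-1)<\frac32$. The left side is therefore at least $\kappa(g(y_{n+1})-g(y_n))$, which proves (3.9).

*Claim 3. $\{V_n\}$ converges and $w_n-y_n\to0$.*

The maps sending $w_n$ to $y_n$, $u_n$ and $s_{n+1}$ do not depend on $n$, are Lipschitz continuous, and fix the origin. Also $w_{n+1}-s_{n+1}=\Lambda_{n+1}(s_{n+1}-s_n)$, and $V_n$ dominates a fixed positive multiple of $\|w_n\|^2$. Hence there are constants $C_i$ such that, for $n\ge2$,
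$$\begin{aligned}
|E_n|&\le C_1\|w_{n+1}-s_{n+1}\|\big(\|u_n\|+\|s_{n+1}\|+\|w_{n+1}\|+\|y_{n+1}\|\big)\\
&\le C_2\Lambda_{n+1}(\|w_n\|^2+\|w_{n-1}\|^2)\le C_3\Lambda_{n+1}(V_n+V_{n-1}).
\end{aligned}$$
The claim follows from (3.9) and Lemma 2.4.

*Claim 4. $\{s_n\}$ converges weakly to a point of $\Psi$.*

By Claim 3, the iterates are bounded, and $w_n-s_n$, $w_n-y_n$ and $w_n-u_n$ tend to zero. Since $(w_n-u_n)/\tau\in\partial(f+g)(y_n)$,
$$0\le g(y_n)\le(f+g)(y_n)\le\tau^{-1}\langle w_n-u_n,y_n\rangle\to0 .$$
By weak lower semicontinuity, all weak sequential cluster points of $\{s_n\}$ lie in $\Psi$.

Moreover, $V_n=\|s_n-\tilde s\|_M^2+o(1)$, where $M=\sigma\mathcal K+\frac{1-\sigma}2J$. The operator $M$ is independent of $\tilde s$ and defines an equivalent inner product. Lemma 2.3, applied in this inner product, completes the proof. □

Both bounds are exact, and convergence already fails at the endpoints.

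**Theorem 3.7** *Let $L>0$, $\tau_n\equiv\tau$ and $\eta_n\equiv\eta$, and let the inertial parameters be arbitrary. Assume one of the following:*

(a) $0<\tilde c\le1/L$, $0<\eta\le1$ *and* $\tau L\ge\Gamma(\eta\tilde cL)$;

(b) $\tilde c=1/L$, $0<\eta<1$ *and* $\tau L\ge\Gamma_q(\eta)$.

*Then there is a problem on $\mathbb R$ satisfying Conditions 1–4, with $g=0$, for which Algorithm 1 has a constant orbit outside $\Psi$. In case* (b), *$f$ can be taken quadratic.*

*Proof* By scaling, let $L=1$.

(a) Put $\gamma=\eta\tilde c$ and $\ell=(\tau+\gamma)/\tau^2$. The hypothesis says that $\ell\le1$. Let $f'(t)=\ell\min\{t,1\}$, so that $\Psi=\{0\}$. If $w_n=1$, then
$$y_n=-\gamma/\tau,\qquad u_n=1+\gamma\ell,\qquad s_{n+1}=u_n-\gamma\ell=1 .$$
Thus $s_0=s_1=1$ gives a constant orbit.

(b) We have $\phi(0)>0$, so Lemma 3.3 provides $h\in(0,1]$ with $\phi(h)=0$. For $f(t)=ht^2/2$, we get $\rho_\tau(h)=1$ from (3.6). Again $s_0=s_1=1$ gives a constant orbit. □

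## 4 Signal recovery problem

A sparse signal observed through a nonzero matrix $A\in\mathbb R^{M\times N}$, with noisy measurement $\mathbf b$, is commonly estimated by the LASSO problem
$$\min_{x\in\mathbb R^N}\tfrac12\|Ax-\mathbf b\|_2^2+\|x\|_1 .\tag{4.1}$$
Here $f$ is quadratic and $L=\|A\|_2^2$. The experiment in [5] uses $\tilde c=1/L$, $\eta=0.9$ and inertial parameters satisfying (C2). With these choices, Theorem 3.6 gives convergence on every problem (4.1), from all starting points, for every constant step size
$$0<\tau<2.7/\|A\|_2^2 .$$
By Theorem 3.2, arbitrary variable step sizes are allowed if $\limsup\tau_nL<\Gamma(0.9)=1.572\ldots$.

The bound of Theorem 3.6 remains exact within the class (4.1). For $0<h\le1$, take
$$A=\operatorname{diag}(\sqrt h,1),\qquad\tilde s=(1,1),\qquad\mathbf b=(A+A^{-1})\tilde s .\tag{4.2}$$
Then $L=1$ and $\tilde s$ is the unique solution. For step sizes in a bounded set and $w_n$ close to $\tilde s$, both proximity operators act as translations. Therefore, with $\tilde c=1$,
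$$s_{n+1}-\tilde s=\operatorname{diag}\big(\rho_{\tau_n}(h),\rho_{\tau_n}(1)\big)(w_n-\tilde s).\tag{4.3}$$
If $\tau_n\equiv\tau\ge\Gamma_q(\eta)$, choose $h$ with $\phi(h)=0$. Then $s_0=s_1=\tilde s+(t,0)$ gives a constant nonoptimal orbit for each small $t\ne0$.

Finally, we consider the adaptive rule of [5],
$$\tau_{n+1}=\min\Big\{\frac{\lambda q_n\|w_n-y_n\|}{\|\nabla f(w_n)-\nabla f(y_n)\|},\ \tau_n+p_n\Big\},\tag{4.4}$$
where $\lambda\in(0,1)$, $q_n\ge1$ and $p_n\ge0$. The quotient is read as $+\infty$ when its denominator vanishes. Although $\lambda<1$, this rule can settle anywhere in the enlarged range.

**Proposition 4.1** *Let $\tilde c=1$, $\eta_n\equiv\eta\in(0,1)$ and $\theta_n=\zeta_n=0$. Suppose that $\bar\tau:=\tau_1+\sum p_n<\Gamma_q(\eta)$. Then there are a problem (4.1) on $\mathbb R^2$ with $L=1$ and a nonempty open set of points $s_1$ from which Algorithm 1 with the rule (4.4) satisfies $\tau_n\to\bar\tau$.*

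*Proof* By Lemma 3.3, $0<\rho_\tau(h)<1$ for $0<h\le1$ and $\tau\in[\tau_1,\bar\tau]$. Also $\rho_\tau(h)\to1$ as $h\to0$, uniformly in these $\tau$. We can therefore fix $0<h<\min\{1,\lambda/\bar\tau\}$ such that $\rho_\tau(1)\le\rho_\tau(h)$ for all $\tau\in[\tau_1,\bar\tau]$.

Consider the problem (4.2) and the set
$$U=\{\tilde s+(t_1,t_2):|t_1|<\delta,\ |t_2|<\delta|t_1|\}.$$
Choose $\delta>0$ so small that (4.3) holds on $U$ for these step sizes and $h+\delta/h\le\lambda/\bar\tau$. By (4.3), $U$ is invariant under such steps. If $w_n\in U$, then
$$\frac{\|\nabla f(w_n)-\nabla f(y_n)\|}{\|w_n-y_n\|}=\frac{\|(h^2t_1,t_2)\|}{\|(ht_1,t_2)\|}\le h+\frac\delta h\le\frac\lambda{\bar\tau}.$$
Hence the first entry in (4.4) is at least $\bar\tau$. By induction, $s_1\in U$ implies $\tau_{n+1}=\tau_n+p_n$ for all $n$. □

If $\bar\tau>1$, the Tseng step in this example eventually multiplies the second component of the error by $1-\tau_n+\tau_n^2>1$ in every iteration. The Mann step then multiplies it by $1-\eta$, which makes the full iteration contract.
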